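\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\def\mkbold#1{\ifx\mkbold#1\else\expandafter\def\csname m#1\endcsname{\mathbf{#1}}\expandafter\mkbold\fi}
\mkbold ABCDEFGHIJMNPQRTUVWXYZ\mkbold
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Optimal Row Sketches of Non-PSD Matrices\\ with Applications to Matrix Products and Optimization}
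\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of positive semidefinite (PSD) $d\times d$ matrices can be approximated to relative error $\epsilon$ by reweighting $\cO(d/\epsilon^2)$ of its terms. When the terms have both signs, as in the Hessian of a non-convex problem, they cancel, and the cost of sampling grows with the square of the cancellation. In this paper, we determine how many terms are needed. We give a formula, tight up to a universal constant for every pair of spectra, for the worst-case number of rows needed to approximate a product $\mA^*\mB$ in spectral norm. It is often polynomially smaller than the stable rank bound, and it applies to non-PSD matrices with any prescribed error profile. We deduce that every indefinite sum, after a random shift, has a relative-error sketch with $\cO(d^{3/2}/\epsilon)$ rows. We prove that this is optimal and that independent sampling cannot achieve it. We also compute relative-error sketches in input-sparsity time, up to a logarithm, whenever severe cancellation is confined to a bounded number of directions.
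\end{abstract}

\section{Introduction}

A basic way to compress a matrix $\mA\in\R^{n\times d}$ with $n\gg d$ is to keep a few of its rows and reweight them. Such a sketch preserves sparsity, and its rows are still data points. For the PSD matrix $\mA^\top\mA$, the size of the best sketch is known: $\cO(d/\epsilon^2)$ rows approximate it to relative error $\epsilon$ \citep{bss}. This theorem extends to PSD terms of any rank \citep{dhs}, and has recently been refined for individual instances \citep{bklm} and carried over to other convex cones \citep{saunderson}. In all of these results the terms lie in a cone, so they cannot cancel.

\citet{frw} began a systematic study of the non-PSD case. For a real diagonal matrix $\mD$, write
\begin{equation}\label{eq:HG}
\mH=\mA^\top\mD\mA,\qquad \mG=\mA^\top|\mD|\mA .
\end{equation}
They showed that sampling $\cO(d\epsilon^{-2}\log d)$ rows by leverage scores approximates $\mH$ within $\pm\epsilon\mG$. They also identified the weakness of this guarantee: the error scales with $\mG$, which may be far larger than $\mH$. In this work, we find the number of rows that cancellation really costs.

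\paragraph{Finite-sum Optimization.}
The Hessian of $\sum_i f_i(\vc a_i^\top\vc x)+r(\vc x)$ is $\mH+\nabla^2r(\vc x)$, with $\mD_{ii}=f_i''(\vc a_i^\top\vc x)$. Trust-region and cubic regularization methods tolerate an error $\pm\epsilon\mI$ in this matrix \citep{xrm}, while fast local convergence of Newton's method calls for an error relative to the Hessian itself \citep{xyrrm}. Both requirements have the form
\begin{equation}\label{eq:P}
-\mP\preceq\widetilde\mH-\mH\preceq\mP
\end{equation}
for a \emph{tolerance} $\mP\succ0$. Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $\mP^{-1}\mG$. To reach \eqref{eq:P}, the bound above needs $\cO(d\kappa_1^2\log d)$ rows, so a single bad direction sets the price for all the others. \citet{frw} proposed keeping the heavy rows deterministically, and proved a saving under a restricted isometry condition.

\paragraph{Approximate Matrix Products.}
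Condition \eqref{eq:P} is a special case of approximating a product $\mA^*\mB$ by a few common rows of $\mA$ and $\mB$ \citep{dkm,rv}. Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the squared singular values of the two factors, scaled so that the permitted error in spectral norm is $1$. \citet{cnw} showed that
\begin{equation}\label{eq:cnw}
\cO\Big(\alpha_1\sum_l\beta_l+\beta_1\sum_j\alpha_j\Big)
\end{equation}
rows suffice, which is optimal in terms of the stable ranks. When $\mA=\mB$ has rows of equal norm, the covariance coresets of \citet{kl} have $\cO(\sqrt d\sum_j\alpha_j)$ rows. Carath\'eodory's theorem always gives $\cO(d^2)$. These three bounds are incomparable. We will see that the true answer can be polynomially below all of them.

\paragraph{Contributions.}
For matrix products, we show that the worst-case number of rows is
\[
\Theta\Big(\sum_l\max_j\min\{j,\alpha_j\beta_l\}+\sum_j\max_l\min\{l,\alpha_j\beta_l\}\Big)
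\]
for every pair of spectra with $\alpha_1\beta_1\ge128$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound needs no condition on the spectra, is deterministic, and uses nonnegative weights. The lower bound holds even against complex weights.

For optimization, this settles \eqref{eq:P} in terms of $\kappa$. If the eigenvalues of $\mG$ decay like $j^{-p}$ with $p>1$, then additive error $\epsilon$ takes $\cO(\epsilon^{-2/p})$ rows in place of $\cO(\epsilon^{-2})$. If $\mH\succ0$ has $k$ negative terms, then relative error takes $\cO(d(k+\epsilon^{-2}))$ rows, however much those terms cancel.

For indefinite matrices, we prove a counterpart of the theorem of \citet{bss}. For every $\mA$ and $\mD$, and for most shifts $t\in[0,\|\mG\|]$, the matrix $\mH+t\mI$ has a relative-error sketch with $\cO(d^{3/2}/\epsilon)$ rows (Theorem~\ref{thm:shift}). Some matrices need $\Omega(\min\{d^2,d^{3/2}/\epsilon\})$ rows at every shift in an interval of comparable length (Theorem~\ref{thm:shiftlower}). Finally, we compute relative-error sketches of the size given by our formula in time nearly linear in $(k+1)\nnz(\mA)$, plus a term with only polylogarithmic dependence on $n$. Here $k$ is the number of directions with severe cancellation, and its severity enters only through logarithms (Theorem~\ref{thm:time}).

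\paragraph{Notation.}
Bold letters denote vectors and matrices, and $\vc e_j$ is a standard basis vector. The rows of $\mA$ and $\mB$ are $\vc a_i^*$ and $\vc b_i^*$, so $\mA^*\mB=\sum_i\vc a_i\vc b_i^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the L\"owner order. For Hermitian $\mX$, we let $|\mX|=(\mX^2)^{1/2}$. The number of nonzero entries of $\mA$ is $\nnz(\mA)$, which we assume is at least $n$. Running times count arithmetic operations, and an exact eigendecomposition is charged polynomial time.

\begin{definition}[Row sketch]
A sketch is a vector $\vc w\in\R^n$, and its number of rows is the size of its support. We write $\mW=\diag(\vc w)$ and $\widetilde\mH=\mA^\top\mW\mD\mA$. If $\mX=\mH+\mN$ for a given symmetric $\mN$, then $\vc w$ is an $\epsilon$ relative-error sketch of $\mX$ if
$-\epsilon|\mX|\preceq\widetilde\mH-\mH\preceq\epsilon|\mX|$. Throughout, $0<\epsilon<1$.
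\end{definition}

\begin{definition}[Sketching number]
For a non-increasing nonnegative sequence $x$, let $h(x)=\max_j\min\{j,x_j\}$. This is a real-valued $h$-index. For two such sequences, let
\[
m(\alpha,\beta)=\sum_lh(\beta_l\alpha)+\sum_jh(\alpha_j\beta),\qquad
m(\kappa)=\tfrac12m(\kappa,\kappa)=\sum_l\max_j\min\{j,\kappa_j\kappa_l\}.
\]
These quantities are monotone in each entry, and $m(c\kappa)\le c^2m(\kappa)$ for $c\ge1$.
\end{definition}

\section{Sketching Matrix Products and Non-PSD Hessians}\label{sec:products}

We describe the construction and its guarantees, and then turn to Hessians. The proofs of Lemma~\ref{lem:simul} and of the two theorems are in Appendix~\ref{app:proofs}.

\subsection{Optimal Row Selection}

\begin{algorithm}[ht]
\caption{Row Selection With Pinned Entries}\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mA,\mB\in\C^{n\times d}$
\STATE Rotate the columns so that $\mA^*\mA=\diag(\alpha)$ and $\mB^*\mB=\diag(\beta)$
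\STATE Partition the entries of $\mA^*\mB$ into pinned blocks, strips and a corner, as described below
\STATE For each strip and for the corner, stack the relevant coordinates of $\vc a_i$ and $\vc b_i$ as in \eqref{eq:stack} and \eqref{eq:corner}
\STATE Apply Lemma~\ref{lem:simul} to the stacked vectors, requiring the pinned entries to be preserved exactly
\STATE \textbf{Output:} The resulting weights $\vc w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\mA,\mB\in\C^{n\times d}$ have squared singular values $\alpha$ and $\beta$. In deterministic polynomial time, Algorithm~\ref{alg:select} finds $\vc w\ge0$ with $\cO(m(\alpha,\beta))$ nonzero entries such that
\[
\|\mA^*\mW\mB-\mA^*\mB\|\le1 .
\]
If the rows are partitioned into groups that must share a weight, the same bound holds for the number of groups kept.
\end{theorem}

\begin{theorem}\label{thm:lower}
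Let $\alpha,\beta$ be non-increasing nonnegative sequences of length $d$ with $\alpha_1\beta_1\ge128$. There are real matrices with $\mA^\top\mA\preceq\diag(\alpha)$ and $\mB^\top\mB\preceq\diag(\beta)$ such that every complex diagonal $\mW$ with $\|\mA^\top\mW\mB-\mA^\top\mB\|\le1$ has $\Omega(m(\alpha,\beta))$ nonzero entries. If $\alpha=\beta$, we may take $\mA=\mB$.
\end{theorem}

The implied constants are universal. For error $\epsilon$, divide both spectra by $\epsilon$. If we do not ask for $\mA=\mB$, the spectra in Theorem~\ref{thm:lower} can be made exactly $\alpha$ and $\beta$ by appending rows that vanish in one of the two factors.

\begin{remark}
Theorem~\ref{thm:upper} contains the three earlier bounds. The inequality $h(x)\le x_1$ gives \eqref{eq:cnw}, and $h(x)\le d$ gives $\cO(d^2)$. With $\tau=\sum_j\kappa_j$, we have $\min\{j,\kappa_j\kappa_l\}\le\sqrt{j\kappa_j\kappa_l}\le\sqrt{\tau\kappa_l}$, so $m(\kappa)\le\tau\sqrt d$. It also covers the complex symmetric matrices $\mB^\top\mB$ of \citet{frw}, by taking $\mA=\overline{\mB}$.
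\end{remark}

Our tool for choosing weights is the following simultaneous form of spectral sparsification.

\begin{lemma}\label{lem:simul}
For each $c$ in a finite set, let $\mM_{c,1},\dots,\mM_{c,n}$ be Hermitian PSD matrices with sum $\mM_c$. Let $\ell_1,\dots,\ell_R$ be real linear forms on $\R^n$. In deterministic polynomial time we can find $\vc w\ge0$ with
\[
\cO\Big(1+R+\sum_c(1+\|\mM_c\|)\tr\mM_c\Big)
\]
nonzero entries, such that $\ell_r(\vc w)=\ell_r(\vc 1)$ for all $r$ and $\|\sum_i(w_i-1)\mM_{c,i}\|\le1$ for all $c$.
\end{lemma}

The lemma is proved by combining known methods. These are sparsification by repeated partial coloring \citep{rr}, a deterministic walk that respects linear constraints \citep{lwz}, and a weighted version of the barrier of \citet{bss}, as used by \citet{kmst} and \citet{cnw}. The new step in Theorem~\ref{thm:upper} is the choice of the families and forms to which it is applied.

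\paragraph{Which Entries to Pin?}
Suppose that $\alpha$ and $\beta$ are constant on index sets $I$ and $J$, with $|I|\le|J|$. We can preserve the $I\times J$ block of the product exactly, at a cost of about $|I||J|$ rows. We can also approximate it, at a cost of about $\alpha_I\beta_J|J|$ rows. We choose the cheaper option for each block. Thus, where the hybrid scheme of \citet{frw} treats certain rows exactly, ours treats certain entries of the product exactly. Adding up the costs block by block would lose logarithmic factors, so we merge the approximated blocks as follows.

Pad with zero columns so that $d+1$ is a power of two. Let $\bar\alpha_j$ be $\alpha_{2^{\lfloor\log_2j\rfloor}}$ rounded up to an integer power of $4$, with zero left as zero. The maximal intervals on which $\bar\alpha$ is a positive constant are the \emph{row classes} $I_1,I_2,\dots$, listed from left to right. Write $\bar\alpha_I$ for the value on $I$. Each class has the form $[2^u,2^v)$, so
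\begin{equation}\label{eq:classes}
\bar\alpha_{I_{a+1}}\le\bar\alpha_{I_a}/4,\qquad |I_{a+1}|>|I_a|,\qquad |I_1|+\dots+|I_a|\le2|I_a| .
\end{equation}
Define $\bar\beta$ and the \emph{column classes} $J$ in the same way. Entries outside the blocks $I\times J$ vanish for every choice of weights.

A class $I$ is \emph{light} if $\bar\alpha_I\bar\beta_1<1$, and a class $J$ is light if $\bar\alpha_1\bar\beta_J<1$. The \emph{corner} is the union of the blocks whose two classes are both light. Any other block is \emph{wide} if $|I|\le|J|$, and \emph{tall} if $|I|>|J|$.

For each $J$, let $a(J)$ be the least $a$ with $\bar\alpha_{I_a}\bar\beta_J<|I_a|$, or one more than the number of row classes if there is none. A wide block $I_a\times J$ is \emph{pinned} if $a<a(J)$. For $s\ge0$, let
\[
L_{a,s}=\bigcup\{J:\ I_a\times J\text{ is wide and }a=a(J)+s\}.
\]
A nonempty rectangle $I_a\times L_{a,s}$ is a \emph{wide strip of depth $s$}. Each unpinned wide block lies in exactly one wide strip. Wide strips of the same depth have disjoint rows and disjoint columns, so their errors do not add. Tall blocks are pinned and merged in the same way, with the roles of the two factors exchanged.

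\subsection{Application to Optimization}

\begin{corollary}\label{cor:hessian}
Let $\mH_1,\dots,\mH_n$ be Hermitian matrices of any rank, let $\mP\succ0$, and let $\kappa$ be the eigenvalues of $\mP^{-1}\sum_i|\mH_i|$. In deterministic polynomial time we can find $\vc w\ge0$ with $\cO(m(\kappa))$ nonzero entries such that $-\mP\preceq\sum_i(w_i-1)\mH_i\preceq\mP$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $|\mH_i|^{1/2}\mP^{-1/2}$ as the $i$-th group of rows of the first factor, and $\operatorname{sign}(\mH_i)|\mH_i|^{1/2}\mP^{-1/2}$ as that of the second.
\end{proof}

By Theorem~\ref{thm:lower}, this is optimal for the class of inputs with spectrum at most $\kappa$ whenever $\kappa_1\ge12$, even for rank-one terms. Table~\ref{tab:spectra} evaluates the bound in several cases.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Spectrum $\kappa_j$ & Stable rank bound \eqref{eq:cnw} & Upper bound on $m(\kappa)$\\
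\midrule
$1/\epsilon$ & $d/\epsilon^2$ & $d\min\{d,\epsilon^{-2}\}$\\
$K\ge1/\epsilon$ for $j\le k$, then $1/\epsilon$ & $kK^2+Kd/\epsilon$ & $d(k+\epsilon^{-2})$\\
$d/(\epsilon j)$ & $d^2\epsilon^{-2}\log d$ & $d^{3/2}/\epsilon$\\
$j^{-p}/\epsilon$, for fixed $p>1$ & $\epsilon^{-2}$ & $\epsilon^{-2/p}$\\
$2^{-j}/\epsilon$ & $\epsilon^{-2}$ & $\log^2(2/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Numbers of rows, up to constant factors. See Appendix~\ref{app:table}.}\label{tab:spectra}
\end{table}

\paragraph{Additive Error.}
Take $\mP=\epsilon\mI$, the accuracy required by \citet{xrm}. Then $\epsilon\kappa$ is the spectrum of $\mG$. The last two lines of the table show that spectral decay improves the dependence on $\epsilon$ itself, in any dimension.

\paragraph{Few Concave Terms.}
Suppose that $\mX=\mH+\mN\succ0$, that $\mN\succeq0$, and that $\mD$ has at most $k$ negative entries. Then $\mG-\mH$ is PSD of rank at most $k$. For $\mP=\epsilon\mX$ we therefore have $\kappa_{k+1}\le1/\epsilon$. By the second line of the table, $\cO(d(k+\epsilon^{-2}))$ rows give
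\[
(1-\epsilon)\mX\preceq\widetilde\mH+\mN\preceq(1+\epsilon)\mX ,
\]
which is the condition of \citet{xyrrm}. The local convergence theorem of \citet{frw} obtains this condition by assuming a regularizer that dominates the negative curvature. Here no such assumption is needed.

\section{Relative-Error Sketching of Indefinite Matrices}

We return to the real matrices in \eqref{eq:HG}, and now allow $\mX=\mH+\mN$ to be indefinite. A relative-error sketch retains the information that a second-order method uses. The matrix $\widetilde\mX=\widetilde\mH+\mN$ lies between $\mX-\epsilon|\mX|$ and $\mX+\epsilon|\mX|$. Hence every eigenvalue keeps its sign and changes by a factor $1\pm\epsilon$.

Newton steps are preserved too. If $\mX$ is invertible, write $\mX=|\mX|^{1/2}\mJ|\mX|^{1/2}$ and $\widetilde\mX=|\mX|^{1/2}(\mJ+\mF)|\mX|^{1/2}$, where $\mJ$ is orthogonal and $\|\mF\|\le\epsilon$. If $\mX\vc p=\widetilde\mX\tilde{\vc p}$, then
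\[
\big\||\mX|^{1/2}(\tilde{\vc p}-\vc p)\big\|=\big\|(\mJ+\mF)^{-1}\mF|\mX|^{1/2}\vc p\big\|\le\frac{\epsilon}{1-\epsilon}\big\||\mX|^{1/2}\vc p\big\| .
\]

\subsection{The Number of Rows}

Regularized Newton and trust-region methods work with shifted matrices $\mH+t\mI$. A particular shift may make this matrix nearly singular in many directions, but most shifts cannot.

\begin{theorem}\label{thm:shift}
Let $\mA$ and $\mD$ be arbitrary, and let $t$ be uniform in any interval of length $\Delta$. With probability at least $1-\delta$, the matrix $\mH+t\mI$ has an $\epsilon$ relative-error sketch with nonnegative weights and
\[
\cO\Big(\frac{\|\mG\|}{\delta\Delta}\cdot\frac{d^{3/2}}{\epsilon}\Big)
\]
rows.
\end{theorem}

\begin{proof}
Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $|\mH+t\mI|$, and put $r_j=\delta\Delta j/(4d)$. A classical covering argument, as in Cartan's lemma, shows that with probability at least $1-\delta$,
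\begin{equation}\label{eq:cartan}
\mu_j\ge r_j\quad\text{for all }j.
\end{equation}
Indeed, if $\mu_j<r_j$, then the open interval of radius $r_j$ about $t$ contains at least $j$ eigenvalues of $-\mH$. Its length is thus at most $\delta\Delta/(2d)$ times the number of eigenvalues it contains. Any compact set of bad shifts has a finite cover by such intervals, and in a minimal cover each point of the line lies in at most two of them. Their total length is at most $2d\cdot\delta\Delta/(2d)=\delta\Delta$. The set of bad shifts is open, so its measure obeys the same bound.

Assume \eqref{eq:cartan} and take $\mP=\epsilon|\mH+t\mI|$. Then $\kappa_j\le\|\mG\|/(\epsilon\mu_j)\le K/j$, where $K=4d\|\mG\|/(\epsilon\delta\Delta)$. Since $\min\{j,K^2/(jl)\}\le K/\sqrt l$, we get $m(\kappa)\le2K\sqrt d$. Now apply Corollary~\ref{cor:hessian}.
\end{proof}

Given \eqref{eq:cartan}, a bound of the form $\sqrt d\sum_j\kappa_j$, as in \citet{kl}, would give this result with an extra factor $\log d$. We next show that both the exponent $3/2$ and the dependence on $\epsilon$ are right. This does not follow from Theorem~\ref{thm:lower}, because one instance must now be hard for every shift.

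\begin{theorem}\label{thm:shiftlower}
Let $d\ge4$ be a power of two and let $\epsilon\le1/5$. There are $\mA$ and $\mD$ with $\|\mG\|\le2$ such that, for every $t\in[0,1]$, every $\epsilon$ relative-error sketch of $\mH+t\mI$ has $\Omega(\min\{d^2,d^{3/2}/\epsilon\})$ rows. The weights may have either sign.
\end{theorem}

\begin{proof}
Let $b=d/2$, and let $g\ge1$ be the largest power of two not exceeding $\min\{b,\sqrt b/(6\epsilon)\}$. We show that $gb/2$ rows are necessary.

\emph{The instance.} Write $\R^d=\R^b\oplus\R^b$, and index each half by $[b/g]\times[g]$. In the first half, call $\{\omega\}\times[g]$ the $\omega$-th \emph{window}. Let $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{b/g}$ be an orthonormal basis of $\R^{b/g}$ with entries $\pm\sqrt{g/b}$. Let $(\sigma_{ps})$ be a $g\times g$ Hadamard matrix with entries $\pm1$. For each $p\in[g]$ and $q=(r,s)\in[b/g]\times[g]$, include the pair of rows
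\[
(\boldsymbol\psi_r\otimes\vc e_p,\ \pm\vc e_q),\qquad\text{with entries }\pm\sigma_{ps}/(2g)\text{ in }\mD .
\]
Together the pairs contribute $\mI$ to $\mG$. To $\mH$ they contribute only the off-diagonal block
\[
\mZ=\frac1g\sum_{p,q}\sigma_{ps}(\boldsymbol\psi_r\otimes\vc e_p)\vc e_q^\top
\]
and its transpose. The columns of $\mZ$ are orthogonal and have norm $g^{-1/2}$, so $\mZ\mZ^\top=\mI/g$.

Also include the $d$ standard basis vectors as rows. Their entries in $\mD$ are $-\omega g/b$ on the $\omega$-th window and $1$ on the second half. Then $\|\mG\|\le2$, and $\mX=\mH+t\mI$ satisfies $\|\mX\|\le3$.

\emph{A window on which $|\mX|$ is small.} Given $t$, choose $\omega$ so that $a=t-\omega g/b$ has $|a|\le g/b$. Let $\vc x$ be a standard basis vector in this window. The orthonormal vectors $(\vc x,0)$ and $(0,\sqrt g\,\mZ^\top\vc x)$ span an invariant subspace, on which $\mX$ acts as
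\[
\begin{pmatrix}a&g^{-1/2}\\ g^{-1/2}&1+t\end{pmatrix}.
\]
Adding $(|a|+1/g)\mI$ makes this matrix PSD. Its absolute value is therefore at most itself plus $2(|a|+1/g)\mI$, and
\begin{equation}\label{eq:window}
(\vc x,0)^\top|\mX|(\vc x,0)\le3g/b+2/g .
\end{equation}

\emph{The error on that window.} Suppose that a sketch keeps fewer than $gb/2$ rows. Then at least $gb/2$ pairs lose both rows, and at least $b/2$ of these have a common value of $p$. Take $\vc x=\vc e_\omega\otimes\vc e_p$. The entry $\vc x^\top\mZ\vc e_q$ has magnitude $(gb)^{-1/2}$ and is affected only by the pair $(p,q)$. So some unit vector $\vc y\in\R^b$ has
\[
\big|(\vc x,0)^\top(\widetilde\mH-\mH)(0,\vc y)\big|^2\ge\frac b2\cdot\frac1{gb}=\frac1{2g}.
\]
A relative-error sketch satisfies $|\vc u^\top(\widetilde\mH-\mH)\vc v|^2\le\epsilon^2(\vc u^\top|\mX|\vc u)(\vc v^\top|\mX|\vc v)$ for all $\vc u,\vc v$. With \eqref{eq:window} and $\|\mX\|\le3$, this gives
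\[
\frac12\le\frac{9\epsilon^2g^2}{b}+6\epsilon^2\le\frac14+\frac6{25},
\]
a contradiction.
\end{proof}

\begin{remark}
Independent sampling cannot match Theorem~\ref{thm:shift}. For each $j$, take $N$ copies of the row $\vc e_j$ with $\mD_{ii}=1/N$, and $N$ copies with $\mD_{ii}=-(1+j/d)/N$. For every $t\in[0,1]$, the diagonal matrix $\mH+t\mI$ has an entry of magnitude at most $1/d$. Suppose that row $i$ is kept independently with probability $p_i$ and weight $1/p_i$, where $\sum_ip_i=s$. By the Cauchy--Schwarz inequality, the estimate of that entry has variance at least $1/s-1/N$. For large $N$, a standard deviation of $\epsilon/d$ thus needs $s=\Omega(d^2/\epsilon^2)$. This allows $p_i=1$, so keeping some rows deterministically does not help.
\end{remark}

\subsection{Computation in Input-Sparsity Time}

Corollary~\ref{cor:hessian} takes time polynomial in $n$ and needs the tolerance $\epsilon|\mX|$, which we do not know in advance. Algorithm~\ref{alg:fast} removes both obstacles. It uses deflation to locate the directions of severe cancellation. It then corrects a random sample so that it is exact in those directions, using the calibration estimator from survey sampling \citep{ds}.

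\begin{fact}[\citealp{cw,mm}]\label{fact:basis}
Let $\mF\in\R^{n\times r}$. In time $\cO(\nnz(\mF)\log n)+\poly(r\log n)$, each of the following can be computed with probability $0.99$.
\begin{enumerate}
\item[(i)] Constant-factor approximations to the leverage scores of $\mF$.
\item[(ii)] A matrix $\mT$ such that $\mQ=\mF\mT$ has the column span of $\mF$, satisfies $\|\mQ\vc y\|_1\ge\|\vc y\|$ for all $\vc y$, and has rows $\vc q_i$ with $\sum_i\|\vc q_i\|\le\poly(r)$, together with constant-factor approximations to the $\|\vc q_i\|$.
\end{enumerate}
\end{fact}

\begin{algorithm}[ht]
\caption{Fast Relative-Error Sketch}\label{alg:fast}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mA,\mD,\mN$, precision $\epsilon$, parameters $k,\mu,\eta$
\STATE Sample rows by the leverage scores of $|\mD|^{1/2}\mA$ to get $\widehat\mX$ with $\|\widehat\mX-\mX\|\le\eta/4$
\STATE Split an orthonormal eigenbasis of $\widehat\mX$ into $\mV$, for the $k$ eigenvalues nearest zero, and $\mU$
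\STATE From $\mY=0$, repeat $\mY\leftarrow\mY+(\mU^\top\widehat\mX\mU)^{-1}\mU^\top\mX(\mV-\mU\mY)$ for $\lceil\log_3(1/\mu)\rceil$ steps
\STATE Draw a second sample, and adjust its weights by \eqref{eq:calib} to preserve $\mH(\mV-\mU\mY)$ exactly
\STATE Let $\mX'$ be the resulting estimate of $\mX$, and apply Corollary~\ref{cor:hessian} to the sample with $\mP=\epsilon|\mX'|/2$
\STATE \textbf{Output:} The product of the weights from the last two lines
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:time}
Let $\mX=\mH+\mN$, scaled so that $\|\mG\|\le1$. Let $0\le k<d$ and $0<\mu\le\eta\le1$. Suppose that all eigenvalues of $|\mX|$ are at least $\mu$, and that at most $k$ are below $\eta$. Let $\kappa$ be the eigenvalues of $(\epsilon|\mX|)^{-1}\mG$. With probability at least $0.9$, Algorithm~\ref{alg:fast} returns an $\epsilon$ relative-error sketch of $\mX$ with nonnegative weights and $\cO(m(\kappa))$ rows. Its running time is
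\[
\cO\big((k+1)\nnz(\mA)L\big)+\poly\big(dL/(\epsilon\eta)\big),\qquad L=\log(2n/\mu).
\]
\end{theorem}

\begin{proof}
Discard the rows with $\mD_{ii}=0$, and let $\lambda_i$ be the leverage scores of $|\mD|^{1/2}\mA$. Suppose that we draw $s$ rows independently with probabilities $p_i=\Omega(\lambda_i/d)$, and give each draw weight $1/(sp_i)$. On the range of $\mG$, the matrix $\mG^{-1/2}\mD_{ii}\vc a_i\vc a_i^\top\mG^{-1/2}/p_i$ has Frobenius norm $\cO(d)$. By Chebyshev's inequality, for $s\ge Cd^2/\zeta^2$ with a large constant $C$, the estimates of $\mH$ and $\mG$ satisfy
\begin{equation}\label{eq:sample}
\|\widehat\mH-\mH\|\le\zeta,\qquad\widehat\mG\preceq(1+\zeta)\mG
\end{equation}
with probability $0.99$. Taking $\zeta=\eta/4$ implements line 2.

\emph{Finding the directions of cancellation.} Let $\widehat\mC=\mU^\top\widehat\mX\mU$ and $\mC=\mU^\top\mX\mU$. By Weyl's inequality, their smallest singular values are at least $3\eta/4$ and $\eta/2$, and $\|\mI-\widehat\mC^{-1}\mC\|\le1/3$. The fixed point of line 4 is $\mY_\star=\mC^{-1}\mU^\top\mX\mV$. Since $\mU^\top\widehat\mX\mV=0$, we have $\|\mY_\star\|\le1/2$. Each step multiplies $\mY-\mY_\star$ by $\mI-\widehat\mC^{-1}\mC$, so at the end $\|\mY-\mY_\star\|\le\mu$.

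Put $\mV'=\mV-\mU\mY$. Any $\vc x=\mV\vc y+\mU\vc z$ equals $\mV'\vc y+\mU(\vc z+\mY\vc y)$, and $\vc z+\mY_\star\vc y=\mC^{-1}\mU^\top\mX\vc x$. Therefore
\begin{equation}\label{eq:dist}
\operatorname{dist}(\vc x,\operatorname{span}\mV')\le\frac2\eta\|\mX\vc x\|+\mu\|\vc x\|\le\frac3\eta\|\mX\vc x\| .
\end{equation}

\emph{Calibrating the sample.} Let $\mF\in\R^{n\times kd}$ have $i$-th row $\operatorname{vec}(\mD_{ii}\vc a_i\vc a_i^\top\mV')$. It has at most $k\nnz(\mA)$ nonzero entries. Take $\mQ$ from Fact~\ref{fact:basis}, let $\gamma=\sum_i\|\vc q_i\|$, and choose probabilities $p_i=\Omega(\lambda_i/d+\|\vc q_i\|/\gamma)$. (If $k=0$ or $\mF=0$, use the leverage scores alone and make no correction.)

The vectors $\vc z_i=\vc q_i/p_i$ have norm $\cO(\gamma)$. Under $p$, their mean is $\vc z_\star=\mT^\top\mF^\top\vc 1$, which we compute exactly. Their second moment matrix is at least $\mI$, because
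\[
\sum_ip_i(\vc y^\top\vc z_i)^2\ge\Big(\sum_ip_i|\vc y^\top\vc z_i|\Big)^2=\|\mQ\vc y\|_1^2\ge\|\vc y\|^2 .
\]
Draw $s=\poly(d/\zeta)$ rows. By Chebyshev's inequality, with probability $0.98$ we have \eqref{eq:sample}, the sample mean $\bar{\vc z}$ is within $\zeta$ of $\vc z_\star$, and the sample second moment matrix $\widehat\mM$ is at least $\mI/2$. Give each draw $i$ the weight
\begin{equation}\label{eq:calib}
\frac{1+\xi_i}{sp_i},\qquad\xi_i=\vc z_i^\top\widehat\mM^{-1}(\vc z_\star-\bar{\vc z}).
\end{equation}
The weighted sum of the $\vc q_i$ is then exactly $\vc z_\star$. Since $\mQ$ and $\mF$ have the same column span, the error $\mE=\mX'-\mX$ satisfies $\mE\mV'=0$.

We have $|\xi_i|=\cO(\gamma\zeta)$, so \eqref{eq:sample} gives $\|\mE\|\le\zeta+\cO(\gamma\zeta)$. For a suitable $\zeta=\epsilon\eta/\poly(d)$, the weights are nonnegative, $\|\mE\|\le\epsilon\eta/9$, and the reweighted estimate $\mG'$ of $\mG$ is at most $3\mG$.

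\emph{Reducing the size.} By \eqref{eq:dist}, $\|\mE\vc x\|\le(\epsilon/3)\|\mX\vc x\|$ for all $\vc x$. Thus $\mE^2\preceq(\epsilon/3)^2\mX^2$ and $(2/3)^2\mX^2\preceq\mX'^2\preceq(4/3)^2\mX^2$. The square root is operator monotone, so
\[
\pm\mE\preceq|\mE|\preceq\frac\epsilon3|\mX|,\qquad\frac\epsilon3|\mX|\preceq\mP\preceq\frac{2\epsilon}3|\mX| .
\]
The errors of lines 5 and 6 therefore add up to at most $\epsilon|\mX|$. The eigenvalues of $\mP^{-1}\mG'$ are at most $9\kappa$, so the output has $\cO(m(9\kappa))=\cO(m(\kappa))$ rows.

\emph{Running time.} Line 4 multiplies $\mX$ by $\cO(kL)$ vectors, each at cost $\cO(\nnz(\mA)+d^2)$. Forming $\mF$ and applying Fact~\ref{fact:basis} takes $\cO((k+1)\nnz(\mA)L)+\poly(dL)$. The remaining work is on $\poly(d/(\epsilon\eta))$ rows. The failure probabilities sum to at most $0.05$.
\end{proof}

\begin{remark}
By \eqref{eq:cartan}, a random shift allows $k=0$ and $\mu=\eta=\min\{1,\delta\Delta/(4d)\}$. For constant $\delta$ and $\Delta$, the sketch of Theorem~\ref{thm:shift} is therefore computed in time $\widetilde\cO(\nnz(\mA)+\poly(d/\epsilon))$, where $\widetilde\cO$ hides logarithmic factors.
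\end{remark}

\section{Conclusion}

The number of rows needed to sketch a matrix product, or a non-PSD sum, is a sum of $h$-indices of its spectra. Cancellation in a few directions is cheap however severe it is, and a randomly shifted indefinite matrix needs $\Theta(\min\{d^2,d^{3/2}/\epsilon\})$ rows in the worst case. Our results are theoretical. The constants are not optimized, and the polynomial terms in the running times have high degree. We leave open whether relative error can be achieved in time $\widetilde\cO(\nnz(\mA)+\poly(d/\epsilon))$ when cancellation is severe in every direction.

\begin{appendices}

\section{Omitted Proofs in Section~\ref{sec:products}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:simul}}

Let $s_c=1+\|\mM_c\|$ and $\Lambda=1+\sum_cs_c\tr\mM_c$. We first prove a partial coloring statement.

\begin{lemma}\label{lem:partial}
Let $q\ge\max\{\Lambda,8(R+2)\}$. Let $\mN_{c,1},\dots,\mN_{c,q}$ be PSD with sums $\mN_c$, where $\|\mN_c\|\le s_c$ and $\sum_cs_c\tr\mN_c\le\Lambda$. Let $\mathcal L\subseteq\R^q$ be a subspace of codimension at most $R+1$. In polynomial time we can find $\vc x\in[-1,1]^q\cap\mathcal L$, with at least $q/2$ coordinates equal to $\pm1$, such that $\|\sum_ix_i\mN_{c,i}\|\le32\sqrt{\Lambda/q}$ for all $c$.
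\end{lemma}

\begin{proof}
List each family twice. Let $\mY_c(\vc x)=\sum_ix_i\mN_{c,i}$ for the first copy, and its negative for the second. Sums over $c$ in this proof include both copies. Define
\[
\Phi(\vc x,u)=\sum_cs_c\tr\big[\mN_c(u\mI-\mY_c(\vc x))^{-1}\big],
\]
and set
\[
u_0=16\sqrt{\Lambda/q},\qquad\Phi_0=2\Lambda/u_0\le q,\qquad\gamma=\frac1{2q},\qquad\delta=\frac{64\gamma^2\Phi_0}{q^2}.
\]
Start from $(\vc x,u)=(0,u_0)$. We maintain $\mY_c(\vc x)\prec u\mI$ for all $c$, and $\Phi(\vc x,u)\le\Phi_0$. Call $i$ \emph{free} if $|x_i|<1$. While more than $q/2$ coordinates are free, take the following step.

\emph{Moving the barrier.} Let $\mR_c=((u+\delta)\mI-\mY_c(\vc x))^{-1}$ and $\Psi=\sum_cs_c\tr(\mN_c\mR_c^2)$. Since $(u\mI-\mY_c(\vc x))^{-1}-\mR_c\succeq\delta\mR_c^2$, we have
\begin{equation}\label{eq:barrier}
\Phi(\vc x,u+\delta)\le\Phi_0-\delta\Psi .
\end{equation}

\emph{Choosing a direction.} The numbers $\phi_i=\sum_cs_c\tr(\mN_{c,i}\mR_c)$ sum to at most $\Phi_0$. So the set $S$ of free coordinates with $\phi_i\le8\Phi_0/q$ has more than $3q/8$ elements. Consider the PSD quadratic form
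\[
Q(\vc y)=\sum_cs_c\tr\big[\mN_c\mR_c\mY_c(\vc y)\mR_c\mY_c(\vc y)\mR_c\big].
\]
We have $s_c\mN_{c,i}\mR_c\mN_{c,i}\preceq s_c\tr(\mN_{c,i}\mR_c)\mN_{c,i}\preceq\phi_i\mN_{c,i}$. Using also $\mN_c\preceq s_c\mI$,
\[
\sum_{i\in S}Q(\vc e_i)\le\frac{8\Phi_0}q\sum_c\tr(\mN_c\mR_c\mN_c\mR_c)\le\frac{8\Phi_0}q\Psi .
\]
The vectors in $\mathcal L$ that are supported on $S$ and orthogonal to $\vc x$ form a subspace of dimension at least $3q/8-(R+2)\ge q/4$. A unit eigenvector $\vc y$ for the least eigenvalue of $Q$ on this subspace has $Q(\vc y)\le32\Phi_0\Psi/q^2$. Choose its sign so that the derivative of $\Phi(\cdot,u+\delta)$ at $\vc x$ in the direction $\vc y$ is nonpositive.

\emph{Taking the step.} Let $\gamma'\le\gamma$ be as large as possible subject to $\vc x+\gamma'\vc y\in[-1,1]^q$. The matrix $\mZ_c=\gamma'\mR_c^{1/2}\mY_c(\vc y)\mR_c^{1/2}$ has norm at most $\gamma\sum_i\phi_i\le1/2$. Hence $\mY_c(\vc x+\gamma'\vc y)\prec(u+\delta)\mI$, and the new inverse is
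\[
\mR_c^{1/2}(\mI-\mZ_c)^{-1}\mR_c^{1/2}\preceq\mR_c^{1/2}(\mI+\mZ_c+2\mZ_c^2)\mR_c^{1/2}.
\]
With \eqref{eq:barrier}, this gives
\[
\Phi(\vc x+\gamma'\vc y,u+\delta)\le\Phi_0-\delta\Psi+2\gamma^2Q(\vc y)\le\Phi_0 .
\]
We move to $(\vc x+\gamma'\vc y,u+\delta)$.

Each step either raises $\|\vc x\|^2$ by $\gamma^2$ or fixes a new coordinate. There are thus at most $2q/\gamma^2=8q^3$ steps. At the end, $u\le u_0+128\Phi_0/q=32\sqrt{\Lambda/q}$. Since each family appears with both signs, this bounds the norms.
\end{proof}

To prove Lemma~\ref{lem:simul}, start from $\vc w=\vc 1$, and let $q_0=\max\{240^2\Lambda,8(R+2)\}$. While the support of $\vc w$ has size $q>q_0$, apply Lemma~\ref{lem:partial} on this support with $\mN_{c,i}=w_i\mM_{c,i}$. Let $\mathcal L$ consist of those $\vc x$ for which the update $w_i\leftarrow w_i(1+x_i)$ preserves $\ell_1,\dots,\ell_R$ and $\sum_cs_c\tr\mN_c$. After negating $\vc x$ if necessary, at least $q/4$ of its coordinates equal $-1$. The update keeps the weights nonnegative and reduces the support to at most $3q/4$.

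The supports shrink geometrically, so the accumulated error in each family never exceeds
\[
32\sqrt{\Lambda/q_0}\,\sum_{r\ge0}(3/4)^{r/2}\le1 .
\]
In particular, $\|\mN_c\|\le s_c$ holds in every round by induction, so each use of Lemma~\ref{lem:partial} is valid. We stop with at most $q_0$ nonzero weights. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\alpha_1\beta_1\le1$, return $\vc w=0$. Otherwise $m(\alpha,\beta)\ge1$. Put $\bar m=m(\bar\alpha,\bar\beta)$. Since $\alpha_j\le\bar\alpha_j\le4\alpha_{\lceil j/2\rceil}$, and likewise for $\beta$, we have $h(\bar\beta_l\bar\alpha)\le16h(\beta_{\lceil l/2\rceil}\alpha)$. The symmetric inequality also holds, so $\bar m\le32m(\alpha,\beta)$.

For a column class $J$, let $h_J=h(\bar\beta_J\bar\alpha)$. Taking $j=\max I\ge|I|$ in the definition of $h$ gives the first of the inequalities
\begin{equation}\label{eq:key}
\min\{|I|,\bar\alpha_I\bar\beta_J\}\le h_J,\qquad\sum_J|J|h_J\le\bar m .
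\end{equation}
The second is part of the definition of $\bar m$. Let $\mE=\sum_i(w_i-1)\vc a_i\vc b_i^*$. We now specify the input to Lemma~\ref{lem:simul}, and call $(1+\|\mM\|)\tr\mM$ the \emph{cost} of a family with sum $\mM$.

\paragraph{Pinned blocks.}
Fix $J$ with $a(J)>1$, and let $I=I_{a(J)-1}$. Then $\bar\alpha_I\bar\beta_J\ge|I|$, so $|I|\le h_J$ by \eqref{eq:key}. By \eqref{eq:classes}, the pinned wide blocks with column class $J$ have at most $2|J|h_J$ entries. Including the tall blocks, at most $4\bar m$ entries are pinned. We require the real and imaginary parts of these entries of $\mE$ to vanish, which takes $R\le8\bar m$ linear forms.

\paragraph{Strips.}
Consider a wide strip $I\times L=I_a\times L_{a,s}$. Put
\[
\eta_s=2^{-s/2}/8,\qquad T=\bar\alpha_I|I|,\qquad T'=\sum_{l\in L}\bar\beta_l,\qquad\tau_{a,s}=\bar\alpha_IT' .
\]
Its family consists of the matrices $\vc v_i\vc v_i^*$, where
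\begin{equation}\label{eq:stack}
\vc v_i=\eta_s^{-1/2}\begin{pmatrix}(T'/T)^{1/4}\,\vc a_i|_I\\[2pt] (T/T')^{1/4}\,\vc b_i|_L\end{pmatrix}.
\end{equation}
The off-diagonal block of $\sum_i(w_i-1)\vc v_i\vc v_i^*$ is $\mE_{I,L}/\eta_s$. So Lemma~\ref{lem:simul} will guarantee $\|\mE_{I,L}\|\le\eta_s$.

Let $\mM=\sum_i\vc v_i\vc v_i^*$. Every class in $L$ has size at least $|I|$, so $\max_{l\in L}\bar\beta_l\le T'/|I|$. Hence each of the two diagonal blocks of $\mM$ has trace at most $\sqrt{TT'}/\eta_s$ and norm at most $\sqrt{TT'}/(|I|\eta_s)$. The norm of a PSD matrix is at most the sum of the norms of its diagonal blocks. Since $TT'=|I|\tau_{a,s}$, the cost of the strip is at most
\begin{equation}\label{eq:cost}
\frac{2\sqrt{|I_a|\tau_{a,s}}}{\eta_s}+\frac{4\tau_{a,s}}{\eta_s^2}.
\end{equation}

We sum this using two estimates. First, for $J\subseteq L_{a,s}$, the definition of $a(J)$ together with \eqref{eq:classes} and \eqref{eq:key} gives
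\[
\bar\alpha_{I_a}\bar\beta_J\le4^{-s}\bar\alpha_{I_{a(J)}}\bar\beta_J\le4^{-s}h_J .
\]
For fixed $s$ the sets $L_{a,s}$ are disjoint, so $\sum_a\tau_{a,s}\le4^{-s}\bar m$.

Second, each index in a class that is not light contributes at least $1$ to $\bar m$, so such a class has size at most $\bar m$. A wide block $I\times J$ has $|I|\le|J|$ and at least one class that is not light. Hence $|I|\le\bar m$. By \eqref{eq:classes}, the row classes that occur in wide strips have total size at most $2\bar m$.

By the Cauchy--Schwarz inequality, the sum of \eqref{eq:cost} over the wide strips of depth $s$ is at most
\[
\frac{2\sqrt{2\bar m\cdot4^{-s}\bar m}}{\eta_s}+\frac{4\cdot4^{-s}\bar m}{\eta_s^2}=\big(16\sqrt2\cdot2^{-s/2}+256\cdot2^{-s}\big)\bar m .
\]
The total over all depths is $\cO(\bar m)$. The same holds for the tall strips.

\paragraph{The corner.}
Let $I$ and $L$ now be the unions of the light row classes and the light column classes. Use the family given by
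\begin{equation}\label{eq:corner}
\vc v_i=\sqrt8\begin{pmatrix}\bar\beta_1^{1/2}\,\vc a_i|_I\\[2pt] \bar\alpha_1^{1/2}\,\vc b_i|_L\end{pmatrix}.
\end{equation}
For $j\in I$ we have $h(\bar\alpha_j\bar\beta)=\bar\alpha_j\bar\beta_1<1$, and similarly for $l\in L$. The sum of this family therefore has norm at most $16$ and trace at most $8\bar m$, so its cost is $\cO(\bar m)$. Since $\bar\alpha_1\bar\beta_1\ge1$, Lemma~\ref{lem:simul} will guarantee $\|\mE_{I,L}\|\le1/8$.

\paragraph{Combining the parts.}
Apply Lemma~\ref{lem:simul} to all these families and forms. It returns $\vc w\ge0$ with $\cO(\bar m)$ nonzero entries. The wide strips of depth $s$ have disjoint rows and disjoint columns, so the part of $\mE$ supported on them has norm at most $\eta_s$. The same is true of the tall strips, and $\mE$ vanishes on the pinned blocks. Thus
\[
\|\mE\|\le\frac18+2\sum_{s\ge0}\frac{2^{-s/2}}8=\frac18+\frac{2+\sqrt2}4<1 .
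\]
For groups of rows, replace each matrix $\vc v_i\vc v_i^*$ and each coefficient of the linear forms by its sum over the group. The sums $\mM$, and hence all the estimates, are unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By symmetry, assume that $\sum_lh(\beta_l\alpha)\ge m(\alpha,\beta)/2$. Put $K=128$, and define
\[
\mathcal E=\{(j,l):\alpha_j\beta_l\ge Kj\},\qquad g_l=|\{j:(j,l)\in\mathcal E\}|,\qquad\tau=\sum_{l:\,g_l=0}\beta_l .
\]
Note that $(j,l)\in\mathcal E$ exactly when $j\le g_l$. If $g_l\ge1$, then $h(\beta_l\alpha)\le K(g_l+1)\le2Kg_l$. If $g_l=0$, we use $h(\beta_l\alpha)\le\alpha_1\beta_l$. Hence
\[
m(\alpha,\beta)/2\le2K|\mathcal E|+\alpha_1\tau .
\]
We give one instance for each term, and use whichever term is larger. In both instances we use only that each row of the error matrix has norm at most $1$.

\paragraph{An instance that needs $\Omega(|\mathcal E|)$ rows.}
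For $\mathcal F\subseteq\mathcal E$, let $k_j$ be the number of pairs in $\mathcal F$ with first coordinate $j$. For each $(j,l)\in\mathcal F$, take
\[
\vc a_{jl}=\sqrt{\alpha_j/k_j}\;\vc e_j,\qquad\vc b_{jl}=\sqrt{\beta_l/g_l}\;\vc e_l .
\]
These rows obey the two spectral bounds. Only the pair $(j,l)$ affects the entry $(j,l)$ of the product. The square of that entry is $\alpha_j\beta_l/(k_jg_l)\ge K/k_j$, because $\alpha_j\beta_l\ge\alpha_{g_l}\beta_l\ge Kg_l$. So at most $k_j/K$ of the pairs with first coordinate $j$ can have weight zero. Taking $\mathcal F=\mathcal E$ proves the claim.

If $\alpha=\beta$, take $\mathcal F=\{(j,l)\in\mathcal E:j<l\}$, and use the rows $(\vc a_{jl}+\vc b_{jl})/2$ in both factors. The spectral bound holds because $(\vc a+\vc b)(\vc a+\vc b)^\top\preceq2\vc a\vc a^\top+2\vc b\vc b^\top$. The squared entries are now at least $K/(16k_j)$, so at least $7|\mathcal F|/8$ rows must be kept.

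It remains to compare $|\mathcal F|$ with $|\mathcal E|$. If $(j,l)\in\mathcal E$ with $j>l$, then $(l,j)\in\mathcal F$. If $(j,j)\in\mathcal E$ with $j>1$, then $(1,j)\in\mathcal F$. Thus $|\mathcal E|\le3|\mathcal F|+1$. When $\mathcal F$ is empty, use the single row $\sqrt{\alpha_1}\vc e_1$, which must be kept.

\paragraph{An instance that needs $\Omega(\alpha_1\tau)$ rows.}
Assume that $\tau>0$. For each $l$ with $g_l=0$, let $\pi_l=\beta_l/\tau$. These indices exclude $l=1$, and they satisfy $\pi_l<K/(\alpha_1\tau)$. Take
\[
\vc a_l=\tfrac12\sqrt{\alpha_1\pi_l}\;\vc e_1,\qquad\vc b_l=\tfrac12\big(\sqrt{\beta_1\pi_l}\;\vc e_1+\sqrt{\beta_l}\;\vc e_l\big).
\]
If $\alpha=\beta$, use $\vc b_l$ in both factors, which leaves the first row of the product unchanged. The spectral bounds hold in either case.

Put $z_l=w_l\pi_l$. The first row of the error has the entry $\frac14\sqrt{\alpha_1\beta_1}(\sum_lz_l-1)$ in column $1$, and the entry $\frac14\sqrt{\alpha_1\tau}(z_l-\pi_l)$ in column $l$. Hence $|\sum_lz_l|\ge1/2$ and $\sum_l|z_l-\pi_l|^2\le16/(\alpha_1\tau)$. If $s$ weights are nonzero, summing over them gives
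\[
\frac12\le\sum_l|z_l|\le\frac{Ks}{\alpha_1\tau}+4\sqrt{\frac s{\alpha_1\tau}} .
\]
This forces $s\ge\alpha_1\tau/(4K)$. \qed

\subsection{The Entries of Table~\ref{tab:spectra}}\label{app:table}

Write $h_l=\max_j\min\{j,\kappa_j\kappa_l\}$. The first line is immediate. In the second, $h_l\le d$ for $l\le k$, and $h_l\le\max\{k,\epsilon^{-2}\}$ for $l>k$. The third was computed in the proof of Theorem~\ref{thm:shift}.

For the fourth, let $l_0=\epsilon^{-2/p}$ and $x=(l_0/l)^p$. Then $h_l=\max_j\min\{j,xj^{-p}\}\le\min\{x,x^{1/(p+1)}\}$, so
\[
m(\kappa)\le l_0\int_0^\infty\min\{y^{-p},y^{-p/(p+1)}\}\,dy=\Big(p+1+\frac1{p-1}\Big)l_0 .
\]
For the fifth, let $l_0=2\log_2(1/\epsilon)$. Then $h_l\le l_0+1$ for $l\le l_0$, and $h_l\le2^{l_0-l}$ for $l>l_0$.

\end{appendices}

\end{document}
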